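# Federated Group-Fairness Calibration at Minimax Rates in Polylogarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated classifier may have to be fair on the whole population (*global fairness*) and at every client (*local fairness*). Zhang et al. introduced FedFACT, which characterizes and estimates the Bayes-optimal multi-class classifier under both requirements. Their guarantees leave two gaps: (i) *the error bounds do not improve as clients are added*, and (ii) *the bound on communication rounds is polynomial in the inverse accuracy*. We close both gaps for post-processing. With $N$ equally weighted clients and $n$ unlabeled samples in total, our algorithm has calibration excess risk $O(n^{-1/2})$, global violation $O(n^{-1/2})$, and worst-client violation $O(\sqrt{N\log(2N)/n})$. For a fixed number of classes and groups it uses $O(\log^4 n)$ rounds, with a constant number of scalars per message. It needs no continuity assumption, strict feasibility, or bound on the dual parameters. Both fairness rates are minimax optimal up to constants, even among centralized learners.

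## 1 Introduction

In federated learning (FL), clients build a predictor without pooling their data. When client distributions differ, parity between sensitive groups at each client and parity in the whole population are separate requirements [2]. A hospital network, for example, may need both.

FedFACT [1] minimizes risk under both families of constraints. Its Theorem 5 identifies the optimal classifier for positive fairness levels, assuming continuous scores and a non-degeneracy condition. Its post-processing algorithm has optimization error $O(T^{-1/2})$ after $T$ rounds, and its Theorem 10 bounds the resulting disparities.

Two difficulties remain. (i) *Pooling samples across personalized classifiers.* Each client fits its own dual parameters, so uniform convergence controls global fairness only at the rate of one client's sample. (ii) *Using few rounds without losing accuracy.* Fresh data in each round shrinks the batches, while reusing data lets the iterates overfit.

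We address the first difficulty with exponential weights that treat each constraint at its own statistical scale. For the second, we compute long implicit steps on reused data and correct them on fresh data. Over $S$ epochs the error from reuse grows like $S^{1/4}$, but it enters the final bound divided by $S^{1/2}$. Polylogarithmically many epochs therefore suffice.

**Table 1.** Demographic parity with $N\ge2$ balanced clients, $n_0\gtrsim\log N$ samples each, and exact scores. The confidence level and the numbers of classes and groups are fixed.

| | FedFACT post-processing | This paper | Lower bound |
|---|---|---|---|
| Global violation | $\sqrt{\log(Nn_0)/n_0}$ | $1/\sqrt{Nn_0}$ | $1/\sqrt{Nn_0}$ |
| Worst local violation | $\sqrt{\log(Nn_0)/n_0}$ | $\sqrt{\log N/n_0}$ | $\sqrt{\log N/n_0}$ |
| Excess risk | no bound stated | $1/\sqrt{Nn_0}$ | |
| Rounds | $\epsilon^{-2}$ for error $\epsilon$ | $\log^4(Nn_0)$ | |
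| Continuous scores and positive levels | assumed | not needed | |

Our contributions are as follows.

- We give a federated algorithm that attains the pooled rate for risk and global fairness, together with each client's own rate for local fairness (Theorem 4).
- Its round bound is polylogarithmic in $n$ and independent of $N$. This costs no logarithmic factor in the statistical bounds.
- We prove matching lower bounds on both violations in the sample size, the number of clients, and the confidence level (Theorem 6).

## 2 Related Work

**Group Fairness in Machine Learning.** Lagrangian reductions [3] and linear post-processing [4] are standard centralized methods. Two recent papers remove continuity assumptions by entropic smoothing, which we also use. Chzhen, Hebiri and Taturyan [5] assume Slater's condition and control the Euclidean norm of the violations. Their risk analysis involves the norm of the multipliers. OptFair [6] has a post-processing risk bound of order $\tau\log m+n^{-1/2}/\tau$ at temperature $\tau$, which is $n^{-1/4}$ after balancing. Enforcing constraints on a second sample goes back to [7, 8].

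**Group Fairness in Federated Learning.** The closest work is [1], preceded by [9, 10]. Yin et al. [11] give distribution-free guarantees for federated post-processing. Xue and Yu [12] study binary classification with a demographic-disparity constraint under differential privacy. We know of no earlier result attaining the optimal global and local rates simultaneously.

**Algorithmic Tools.** We borrow four ideas:

- Exponential weights for many objectives and group-dependent rates come from multi-group learning [13–15].
- Updates guided by hints come from optimistic online learning [16, 17].
- Cutting-plane certificates [18] solve expected variational inequalities [19] and have been used inside online learners [20]. Cutting planes were used for private distributed optimization in [21].
- Noisy reuse of a sample comes from adaptive data analysis [22–24].

Our additions are a risk target that needs no dual bound (Proposition 1) and a federated implicit update whose hint errors matter only at second order (Propositions 2 and 3).

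## 3 Preliminary

**Notation.** $\Delta_m$ is the probability simplex, and $C,c$ denote positive absolute constants. Products, quotients and logarithms of vectors are coordinatewise. We write $\mathrm{kl}(u,w)=u\log(u/w)-u+w\ge0$.

**Group fairness in FL.** Let $X$ be the features, $A\in\mathcal A$ the sensitive attribute, $Y\in[m]$ the label with $m\ge2$, and $K\in[N]$ the client. The weights $p_k=\mathbb P(K=k)>0$ are known. Put $Z=(X,A,K)$ and $\eta_y(z)=\mathbb P(Y=y\mid Z=z)$. A personalized classifier is a map $z\mapsto h(z)\in\Delta_m$, with misclassification probability $\mathcal R(h)$. The problem of [1] is

$$\mathcal R^*=\inf\{\mathcal R(h):\ |\mathscr D^g(h)|\le\xi^g,\ \ |\mathscr D^k(h)|\le\xi^k\ \ \forall k\}.\tag{1}$$

The vectors $\mathscr D^g$ and $\mathscr D^k$ collect the global and local disparities. We allow $\xi^g,\xi^k\ge0$.

**Fairness and performance metrics.** For functions $f_j(z,y)$, define

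$$F_j(h)=\mathbb E\sum_y h_y(Z)f_j(Z,y).$$

Taking $f_0(z,y)=1-\eta_y(z)$ gives $F_0=\mathcal R$. Appendix A rewrites (1) as

$$\mathcal R^*=\inf\{F_0(h):\ F_j(h)\le0\ \text{ for all }j\in J_g\cup J_1\cup\dots\cup J_N\}.\tag{2}$$

Here $f_0\in[0,1]$, $|f_j|\le1$, each block has $d\ge1$ indices, and $f_j$ vanishes outside client $k$ when $j\in J_k$. Our analysis covers every feasible problem of this form.

The distribution of $Z$ is unknown. The functions $f_j$ are treated as known until Corollary 5.

**Samples.** We use four independent samples $\mathcal D^{(1)},\dots,\mathcal D^{(4)}$, each of $n$ i.i.d. copies of $Z$. Every observation stays at its client. Empirical versions are written $\widehat{\mathbb E}^{(i)}$ and $\widehat F^{(i)}$. Section 4.4 treats fixed client sample sizes.

**Scales.** Fix $\delta\in(0,1/2]$ and $n\ge\log(4d/\delta)$. Let $J_0=\{0\}\cup J_g$, and set

$$(s_j,q_j)=\begin{cases}\big(1,\ \frac1{4d}\big),&j\in J_0,\\[2pt] \big(p_k,\ \frac{\max\{p_k,1/N\}}{4d}\big),&j\in J_k,\ k\ge1,\end{cases}\qquad L_j=\log\frac1{q_j\delta},\qquad\varepsilon_j=\sqrt{\frac{s_jL_j}{n}}.$$

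We discard local constraints with $ns_j<L_j$, since our guarantee for them is trivial. Let $J$ be the remaining indices, including $0$. With $\Lambda=8ndm/\delta$ and $\ell=\log\Lambda$, we have

$$\sum_{j\in J}q_j\le1,\qquad2\le L_j\le\min\{\ell,n\},\qquad L_j/n\le\varepsilon_j\le s_j.\tag{3}$$

At most $n$ clients retain local constraints.

## 4 Methodology

### 4.1 A Target for the Federated Bayes-Optimal Fair Classifier

For $w\in\mathbb R_+^J$ and $\tau>0$, define

$$h^w_y(z)\propto\exp\Big(-\frac1\tau\sum_jw_jf_j(z,y)\Big),\qquad\psi(w)=\mathbb E\min_y\sum_jw_jf_j(Z,y).$$

The rule $h^w$ is a softmax version of the rule in [1, Theorem 5]. Client $k$ needs only the coordinates in $J_0\cup J_k$.

Call $b\in\mathbb R^J$ *admissible* if $\psi(w)\le\langle w,b\rangle$ for all $w\ge0$, and write $\Gamma(h)=F(h)-b$. The softmax minimizes linear cost minus $\tau$ times entropy, and entropy lies in $[0,\log m]$. Every admissible $b$ therefore satisfies

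$$\langle w,\Gamma(h^w)\rangle\le\tau\log m\qquad\text{for all }w\ge0.\tag{4}$$

This population inequality holds however $w$ depends on the data. Our first task is to find an admissible $b$ that is not much larger than $(\mathcal R^*,0,\dots,0)$.

Both algorithms use the following *cutting-plane search* on a box $\mathcal V$, with $I=\lceil12(d+1)\ell\rceil$ steps. Starting from $\mathcal V$, step $i$ proposes the centroid $v^i$ of the current set. It receives a vector $c^i$ and keeps the points $u$ with $\langle u-v^i,c^i\rangle\ge0$. The search returns

$$\pi\in\arg\min_{\pi\in\Delta_I}\ \max_{u\in\mathcal V}\sum_i\pi_i\langle u-v^i,c^i\rangle.$$

All ties are broken by fixed rules.

**Algorithm 1 (Target estimation).**

1. The server runs the search on $[0,2/\varepsilon_0]^{J_g}$.
2. At $v^i$, the clients compute $h^i$ minimizing $\widehat F^{(1)}_0(h)+\sum_{j\in J_g}v^i_j\widehat F^{(1)}_j(h)$, subject to $\widehat F^{(1)}_j(h)\le3\varepsilon_j$ for all local $j$. This is one linear program per client.
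3. The server uses $c^i_j=\widehat F_j^{(1)}(h^i)-3\varepsilon_0$ for $j\in J_g$.
4. Return $b_0=\sum_i\pi_i\widehat F^{(1)}_0(h^i)+4\varepsilon_0$ and $b_j=7\varepsilon_j$ for $j\ne0$. If a local program is infeasible, use $b_0=1$.

**Proposition 1.** *With probability at least $1-2\delta$, the vector $b$ is admissible and $b_0\le\mathcal R^*+9\varepsilon_0$.*

The proof is in Appendix B.2. On every outcome $0\le b_0\le5$, so $|\Gamma_j(h)|\le8s_j$ for all $h$ and $j$.

### 4.2 Label-Free Calibration via Implicit Exponential Weights

Let $C_0$ be a sufficiently large absolute constant, and set

$$S=\min\{n,\lceil C_0d^2\ell^3\rceil\},\quad\gamma_j=\frac{L_j}{16S\varepsilon_j},\quad\kappa_j=\frac{L_j}S,\quad\tau=\frac1{S\log m},\quad U=\frac5\delta.$$

By (3), $\kappa_j\le1$ and $\gamma_j\le n/(16S)$. Put $Q=(d+1)SI$ and $\sigma=Q^{1/4}/\sqrt n$. Take $S$ disjoint batches of size $\lfloor n/S\rfloor$ from $\mathcal D^{(4)}$.

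The algorithm maintains positive weights $W$. The server stores the coordinates in $J_0$, and client $k$ stores those in $J_k$. Given server coordinates $v_{J_0}$, the *local response* of client $k$ is the maximizer over $v_{J_k}\in[0,U]^{J_k}$ of the strictly concave function

$$-\tau\,\widehat{\mathbb E}^{(2)}\Big[\mathbb 1\{K=k\}\log\sum_y e^{-\sum_j\gamma_jv_jf_j(Z,y)/\tau}\Big]-\sum_{j\in J_k}\big(\gamma_jb_jv_j+\mathrm{kl}(v_j,W_j)\big).\tag{5}$$

**Algorithm 2 (Calibration).** Run Algorithm 1 and set $W=q$. For each epoch $t=1,\dots,S$:

1. The server runs the search on $[\Lambda^{-4},U]^{J_0}$. At step $i$:
   - The local responses extend $v^i_{J_0}$ to $v^i\in\mathbb R^J$. Put $h^i=h^{\gamma v^i}$.
   - For local $j$, the *hint* is $\widetilde\Gamma^i_j=\widehat F^{(2)}_j(h^i)-b_j$.
   - For $j\in J_0$, the server aggregates $\widehat F^{(3)}_j(h^i)$, adds independent $\mathcal N(0,4\sigma^2)$ noise, clips to $[-1,1]$, and subtracts $b_j$. This gives $\widetilde\Gamma^i_j$.
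   - The server cuts with $c^i_j=\gamma_j\widetilde\Gamma^i_j-\log(v^i_j/W_j)$ for $j\in J_0$.

   If $S=n$, replace this search by the single point $v^1=W$, with $h^1=h^{\gamma W}$, $\widetilde\Gamma^1=0$ and $\pi_1=1$.
2. The server broadcasts $\pi$, and the clients form $\bar h^t=\sum_i\pi_ih^i$.
3. Let $\widehat\Gamma^t$ be the empirical value of $\Gamma(\bar h^t)$ on batch $t$. Update $W_j\leftarrow W_j\exp(\gamma_j\widehat\Gamma^t_j-2\kappa_j)$.

Return $\widehat h=S^{-1}\sum_t\bar h^t$.

The next proposition says that each epoch solves its implicit update on average, using accurate hints.

**Proposition 2.** *Every epoch satisfies*

$$\sum_i\pi_i\big\langle u-v^i,\ \gamma\widetilde\Gamma^i-\log(v^i/W)\big\rangle\le\frac1S\qquad\forall u\in[0,U]^J.\tag{6}$$

*With probability at least $1-2\delta$, every epoch also satisfies*

$$|\widetilde\Gamma^i_j-\Gamma_j(h^i)|\le8\sqrt{s_jS/n}\qquad\forall i,j.\tag{7}$$

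These two properties control the total weight, although the step sizes $\gamma_j$ can be very large.

**Proposition 3.** *Suppose $b$ is admissible and epoch $t$, started at $W$, satisfies (6) and (7). Then*

$$\sum_j\min\big\{U,\ W_je^{\gamma_j\Gamma_j(\bar h^t)-\kappa_j}\big\}\le\sum_jW_j+\frac2S.$$

The proofs are in Appendices B.3 and B.4. They lead to our main result.

**Theorem 4.** *Suppose (2) is feasible. Algorithm 2 uses $O(d^3\log^4(ndm/\delta))$ rounds, in each of which a client sends and receives $O(d)$ scalars. Put*

$$r_g=\sqrt{\frac{\log(4d/\delta)}n},\qquad r_k=\sqrt{\frac{\log(4Nd/\delta)}{np_k}}.$$

*With probability at least $1-6\delta$, simultaneously for all clients,*

$$\mathcal R(\widehat h)\le\mathcal R^*+105\,r_g,\qquad\max_{j\in J_g}F_j(\widehat h)\le105\,r_g,\qquad\max_{j\in J_k}\frac{F_j(\widehat h)}{p_k}\le105\,r_k.$$

*In particular, for problem (1) with the feature bound $B$ of Appendix A,*

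$$|\mathscr D^g(\widehat h)|\le\xi^g+210B\,r_g,\qquad|\mathscr D^k(\widehat h)|\le\xi^k+210B\,r_k.$$

The proof is in Appendix B.5. The result extends to estimated scores and coefficients, as shown in Appendix B.6.

**Corollary 5.** *Let $\widehat\eta$ be a $\Delta_m$-valued score function trained on independent data.*

*(a) Suppose surrogate disparity features are bounded by $B$ and independent of the four samples. Suppose they change the global and local disparities by at most known amounts $e^g$ and $e^k$, uniformly in $h$. Run the algorithm with $\widehat\eta$, these features, and levels $\xi^g+e^g$ and $\xi^k+e^k$. The risk and disparity bounds of Theorem 4 then hold with the additional terms $2\mathbb E\|\widehat\eta-\eta\|_\infty$, $2e^g$ and $2e^k$, respectively.*

*(b) For demographic parity, suppose the group frequencies are unknown but $\mathbb P(A=a\mid K=k)\ge\omega$ for a known $\omega>0$. Then $5n$ unlabeled samples give, with probability at least $1-7\delta$,*

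$$\mathcal R(\widehat h)\le\mathcal R^*+2\mathbb E\|\widehat\eta-\eta\|_\infty+Cr_g,\qquad|\mathscr D^g(\widehat h)|\le\xi^g+\frac{Cr_g}\omega,\qquad|\mathscr D^k(\widehat h)|\le\xi^k+\frac{Cr_k}\omega.$$

### 4.3 Minimax Optimality

A constant classifier is exactly fair, so a lower bound must demand some accuracy. For the two fairness rates, constant excess risk is enough.

**Theorem 6.** *Let $\delta\le2^{-8}$. Consider a possibly randomized learner that sees $n$ samples centrally and knows $\eta$ and all constraint functions.*

*(a) Take binary demographic parity with zero fairness levels and $(A,K)$ uniform on $\{0,1\}\times[N]$. Suppose that for every such distribution, with probability at least $1-\delta$, the learner has excess risk at most $1/64$, global disparity at most $\alpha_g$, and all local disparities at most $\alpha_l$. Then*

$$\alpha_g\ge c\min\Big\{1,\sqrt{\frac{\log(1/\delta)}n}\Big\},\qquad\alpha_l\ge c\min\Big\{1,\sqrt{\frac{N\log(N/\delta)}n}\Big\}.$$

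*(b) Suppose that for every feasible problem (2) with $N=1$, the excess risk and all violations are at most $\alpha$ with probability at least $3/4$. Then $\alpha\ge\frac14\min\{1,\sqrt{\log(1+d)/n}\}$.*

The proof is in Appendix B.7. Part (a) matches Theorem 4 in $n$, $N$ and $\delta$. Part (b) shows that its $\log d$ term cannot be removed from all the bounds at once.

### 4.4 Discussion

**Fixed client sizes.** Suppose $p_k=1/N$ and each client holds $n_0\ge4\log(N/\delta)$ i.i.d. samples. Put $n=\lfloor Nn_0/16\rfloor$. Draw $4n$ client indices uniformly, and let each selected client use its next unused sample. By (8) below and a union bound, some client runs out with probability at most $\delta$. Otherwise this simulates our sampling model, which gives Table 1.

**Why empirical feasibility is not enough.** Let $Y=X$ be a fair bit independent of the uniform pair $(A,K)$. Under exact demographic parity, $\mathcal R^*=0$. Suppose each client has $n_0/2$ samples from each group, with means $\bar X_{0,k}$ and $\bar X_{1,k}$.

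For any classifier, a group's empirical acceptance rate differs from $\bar X_{a,k}$ by at most twice its population error rate. Equalizing the empirical rates at every client thus forces risk at least $\frac1{4N}\sum_k|\bar X_{1,k}-\bar X_{0,k}|$. Its expectation has order $n_0^{-1/2}$ for every $N$. Solving the empirical constrained problem exactly therefore cannot give our risk bound.

**Efficiency and privacy.** The server needs only sums of client messages, and local weights never leave their clients. The Gaussian noise prevents overfitting to $\mathcal D^{(3)}$. It does not make the whole protocol differentially private.

## 5 Conclusion

Personalized local constraints do not prevent a federation from attaining the pooled rate for risk and global fairness. The optimal global and local fairness rates can be reached together in polylogarithmically many rounds, for any feasible problem with bounded linear constraints.

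## References

[1] L. Zhang, Z. Han, X. Feng, J. Zhang, Y. Li, C. Chen. FedFACT: A provable framework for controllable group-fairness calibration in federated learning. NeurIPS 2025. arXiv:2506.03777.

[2] F. Hamman, S. Dutta. Demystifying local and global fairness trade-offs in federated learning using partial information decomposition. ICLR 2024.

[3] A. Agarwal et al. A reductions approach to fair classification. ICML 2018.

[4] R. Xian, H. Zhao. A unified post-processing framework for group fairness in classification. Preprint, 2024.

[5] E. Chzhen, M. Hebiri, G. Taturyan. Randomized multi-class classification under system constraints: a unified approach via post-processing. arXiv:2512.14246.

[6] L. Zhang et al. Demystifying the optimal fair classifier in multi-class classification. ICML 2026. arXiv:2606.00656.

[7] B. Woodworth, S. Gunasekar, M. Ohannessian, N. Srebro. Learning non-discriminatory predictors. COLT 2017.

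[8] A. Cotter et al. Training well-generalizing classifiers for fairness metrics and other data-dependent constraints. ICML 2019.

[9] L. Zhang et al. LoGoFair: Post-processing for local and global fairness in federated learning. arXiv:2503.17231.

[10] Y. Duan et al. The cost of local and global fairness in federated learning. AISTATS 2025.

[11] Q. Yin et al. Distribution-free fair federated learning with small samples. arXiv:2402.16158.

[12] G. Xue, Y. Yu. Federated fairness-aware classification under differential privacy. arXiv:2603.24392.

[13] A. Blum, T. Lykouris. Advancing subgroup fairness via sleeping experts. ITCS 2020.

[14] C. Tosh, D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML 2022.

[15] D. Lee, G. Noarov, M. Pai, A. Roth. Online minimax multiobjective optimization: Multicalibeating and other applications. arXiv:2108.03837.

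[16] A. Rakhlin, K. Sridharan. Online learning with predictable sequences. COLT 2013.

[17] J. Steinhardt, P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. ICML 2014.

[18] A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. Math. Oper. Res., 2010.

[19] B. H. Zhang et al. Expected variational inequalities. arXiv:2502.18605.

[20] G. Farina, J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592.

[21] S. Salgia, N. Pavlovic, Y. Chi, Q. Zhao. Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization. arXiv:2501.03222.

[22] C. Dwork et al. Preserving statistical validity in adaptive data analysis. STOC 2015.

[23] R. Bassily et al. Algorithmic stability for adaptive data analysis. STOC 2016.

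[24] C. Jung et al. A new analysis of differential privacy's generalization guarantees. ITCS 2020. arXiv:1909.03577.

[25] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC 2016.

[26] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math., 1960.

## Appendix A. Fairness Criteria

In [1], disparities are linear in the confusion matrices $\mathbf C^{a,k}_{i,y}=\mathbb E[\eta_i(Z)h_y(Z)\mid A=a,K=k]$. A global disparity is $\sum_{a,k}\langle\mathbf D^{a,k},\mathbf C^{a,k}\rangle$, and a local one is $\sum_a\langle\mathbf D^{a,k},\mathbf C^{a,k}\rangle$. They equal $\mathbb E\sum_yh_y\,g(Z,y)$ and $\mathbb E[\sum_yh_y\,g(Z,y)\mid K=k]$ for the respective *features*

$$g(z,y)=\frac{([\mathbf D^{a,k}]^\top\eta(z))_y}{\mathbb P(A=a,K=k)},\qquad g(z,y)=\frac{([\mathbf D^{a,k}]^\top\eta(z))_y}{\mathbb P(A=a\mid K=k)}.$$

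Let $B$ bound all these features. We may cap each level $\xi$ at $B$. Each two-sided constraint gives two functions $f_j=(\pm g-\xi)/(2B)$, multiplied by $\mathbb 1\{K=k\}$ if it is local. Padding the blocks with zero functions gives (2).

For global demographic parity at group $a'$ and prediction $y'$,

$$g(z,y)=\Big(\frac{\mathbb 1\{a=a'\}}{\mathbb P(A=a')}-1\Big)\mathbb 1\{y=y'\}.$$

Equal opportunity and equalized odds condition on a true label $i$, which gives

$$g(z,y)=\Big(\frac{\mathbb 1\{a=a'\}}{\mathbb P(A=a',Y=i)}-\frac1{\mathbb P(Y=i)}\Big)\eta_i(z)\mathbb 1\{y=y'\}.$$

The local versions condition these probabilities on $K=k$. Thus $B$ depends on group and label frequencies, and not on $N$. Constant classifiers satisfy all these constraints.

For attribute-blind classifiers, take $Z=(X,K)$ and replace each $f_j$ by its conditional expectation given $(X,K)$.

## Appendix B. Proofs for Section 4

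### B.1 Auxiliary lemmas

We use Bernstein's inequality in the following form. If $|g|\le1$ and $\mathbb P(g\ne0)\le s$, then

$$\mathbb P\big(\widehat{\mathbb E}g-\mathbb Eg>\sqrt{2sx/n}+x/n\big)\le e^{-x}.\tag{8}$$

For $s=s_j$ and $x=L_j$, the deviation is at most $3\varepsilon_j$ except with probability $q_j\delta$.

**Lemma B.1** (cf. [18, 19]). *Let $\mathcal V\subset\mathbb R^D$ be a box and $0<\zeta<H$. Suppose $|\langle u-u',c^i\rangle|\le H$ for all $u,u'\in\mathcal V$ and all $i$. If $I\ge3D\log(H/\zeta)$, the search returns $\pi$ with $\max_{u\in\mathcal V}\sum_i\pi_i\langle u-v^i,c^i\rangle\le\zeta$.*

*Proof.* If some $c^i=0$, the point mass at $i$ has value zero. Otherwise, every cut passes through the centroid and retains at most a fraction $1-1/e$ of the volume [26]. The final relative volume is then less than $e^{-I/3}\le(\zeta/H)^D$.

Suppose some $u\in\mathcal V$ has $\langle u-v^i,c^i\rangle>\zeta$ for every $i$. Then $u+(\zeta/H)(\mathcal V-u)$ survives all cuts, contradicting the volume bound. Hence $\max_u\min_i\langle u-v^i,c^i\rangle\le\zeta$, and the minimax theorem gives the claim. ∎

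**Lemma B.2** (cf. [23, 24]). *Answer $Q$ adaptively chosen $[-1,1]$-valued queries on $n$ i.i.d. samples by adding $\mathcal N(0,4\sigma^2)$ noise to their empirical means and clipping to $[-1,1]$, where $\sigma=Q^{1/4}/\sqrt n$. With probability at least $1-\delta$, every answer is within $C\sigma\sqrt{\log(4Qn/\delta)}$ of its population mean.*

*Proof.* Rescale to $[0,1]$, so that the noise variance is $\sigma^2$. We use two published results.

- This mechanism is $(\epsilon,\delta')$-differentially private for every $\delta'\in(0,1)$, with $\epsilon=\rho+2\sqrt{\rho\log(1/\delta')}$ and $\rho=Q/(2n^2\sigma^2)$ [25].
- Suppose an $(\epsilon,\delta')$-private mechanism has maximal empirical error below $\alpha$ except with probability $\beta$. For any $c_1,c_2>0$, its maximal population error is at most $\alpha+e^\epsilon-1+c_1+2c_2$ except with probability $\beta/c_1+\delta'/c_2$ [24, Theorem 3.5].

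Take $\beta=\delta'=\delta/(2n)$, $c_1=c_2=1/n$ and $x=\log(4Qn/\delta)$. Gaussian tails give $\alpha=\sigma\sqrt{2x}$, and $\rho=\sigma^2/2$. If $\sigma\sqrt x\le1$, then $\epsilon\le2\sigma\sqrt x\le2$, and the claim follows because $1/n\le\sigma$. Otherwise it follows from clipping. ∎

### B.2 Proof of Proposition 1

Hats refer to $\mathcal D^{(1)}$ in this proof.

**The target is small.** Fix a feasible $h^*$ with $F_0(h^*)\le\mathcal R^*+\varepsilon_0$. By (8), with probability at least $1-\delta$, we have $\widehat F_j(h^*)\le F_j(h^*)+3\varepsilon_j$ for all $j\in J$. On this event $h^*$ is feasible for the local programs, so

$$\widehat F_0(h^i)+\langle v^i,c^i\rangle\le\widehat F_0(h^*).$$

Apply Lemma B.1 with $H=8d/\varepsilon_0$ and $\zeta=\varepsilon_0$, noting that $H/\zeta\le\Lambda$. For $\bar h=\sum_i\pi_ih^i$ and every $u$ in the box,

$$\widehat F_0(\bar h)+\sum_{j\in J_g}u_j\big(\widehat F_j(\bar h)-3\varepsilon_0\big)\le\widehat F_0(h^*)+\varepsilon_0.$$

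Taking $u=0$ gives $\widehat F_0(\bar h)\le\mathcal R^*+5\varepsilon_0$, hence $b_0\le\mathcal R^*+9\varepsilon_0$. Taking a single coordinate equal to $2/\varepsilon_0$ gives $\widehat F_j(\bar h)\le4\varepsilon_0$ for $j\in J_g$. Together with the local constraints,

$$\widehat F_j(\bar h)\le4\varepsilon_j\qquad(j\ne0).\tag{9}$$

**The target is admissible.** Consider the numbers $\beta$ for which $(\beta,(7\varepsilon_j)_{j\ne0})$ is admissible. This set contains $F_0(h^*)$, because $\psi(w)\le\langle w,F(h^*)\rangle$. It is closed, upward closed, and bounded below by $0$, so it equals some $[\beta_*,\infty)$. Hence there is a deterministic $w\ge0$ with

$$\psi(w)>w_0(\beta_*-\varepsilon_0)+7\sum_{j\ne0}w_j\varepsilon_j.\tag{10}$$

We need concentration only at this $w$. Define

$$\varphi=\min_y\sum_{j\in J}w_jf_j(Z,y),\qquad\varphi_0=\min_y\sum_{j\in J_0}w_jf_j(Z,y),\qquad\varphi_k=(\varphi-\varphi_0)\mathbb 1\{K=k\}.$$

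Then $\varphi=\sum_{k\ge0}\varphi_k$. For each retained block, including $k=0$, we have $|\varphi_k|\le\sum_{j\in J_k}w_j$. For each discarded block, $\varphi_k=0$. Applying (8) to each normalized $-\varphi_k$ gives, with probability at least $1-\delta$,

$$\widehat{\mathbb E}\varphi\ge\psi(w)-3\sum_jw_j\varepsilon_j.$$

On the other hand, (9) gives

$$\widehat{\mathbb E}\varphi\le\langle w,\widehat F(\bar h)\rangle\le w_0\widehat F_0(\bar h)+4\sum_{j\ne0}w_j\varepsilon_j.$$

Combining these with (10) yields $w_0(\widehat F_0(\bar h)+4\varepsilon_0-\beta_*)>0$. Thus $b_0>\beta_*$. ∎

### B.3 Proof of Proposition 2

If $S=n$, the left side of (6) is zero, and (7) follows from $|\Gamma_j|\le8s_j$. Assume $S<n$, so that $S\ge C_0d^2\ell^3$.

**Inequality (6).** The derivative of (5) in $v_j$ is

$$\gamma_j\big(\widehat F_j^{(2)}(h^{\gamma v})-b_j\big)-\log(v_j/W_j).$$

It tends to $+\infty$ as $v_j\downarrow0$, so the local response is positive. By first-order optimality, each local block contributes at most zero to (6), for every $i$.

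Now consider the server block. Since $|\widehat\Gamma^t_j|\le8$, throughout the run we have

$$|\log W_j|\le L_j+S(8\gamma_j+2\kappa_j)\le3.5n.$$

Also $|\gamma_j\widetilde\Gamma^i_j|\le n/2$ and $|\log v^i_j|\le4\ell$. Therefore $\|c^i\|_\infty\le4n+4\ell\le\Lambda$.

Lemma B.1 applies with $H=\Lambda^3$ and $\zeta=1/(2S)\ge1/\Lambda$. Extending the range of $u$ from $[\Lambda^{-4},U]^{J_0}$ to $[0,U]^{J_0}$ adds at most $(d+1)\Lambda^{-3}\le1/(2S)$. This proves (6).

**Local hints.** Fix $j\in J_k$ with $k\ge1$. The function $\sum_yh_y^{\gamma v}(z)f_j(z,y)$ depends on $2d+1$ coordinates of $v$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, and every coordinate of $\gamma/\tau$ is at most $n\log(m)/16$. The function is therefore $\Lambda$-Lipschitz in $v$ for the sup norm.

The cube $[0,U]^{2d+1}$ has a $\Lambda^{-2}$-net of size at most $\Lambda^{12d}$. There are at most $2nd\le\Lambda\delta$ pairs of a local index and a sign. Apply (8) with $x=13d\ell$ and take a union bound. With probability at least $1-\delta$, uniformly over local $j$ and $v\in[0,U]^J$,

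$$|\widehat F_j^{(2)}(h^{\gamma v})-F_j(h^{\gamma v})|\le\sqrt{2s_jx/n}+(x+2)/n\le3x\sqrt{s_j/n}.$$

The last step uses $s_j\ge1/n$. This implies (7) for local $j$ when $C_0\ge25$.

**Server hints.** Condition on $\mathcal D^{(1)}$, $\mathcal D^{(2)}$ and $\mathcal D^{(4)}$. The algorithm uses $\mathcal D^{(3)}$ only through $Q$ noisy answers, and each query is determined by earlier answers. We have $Q\le Cd^2\ell S$ and, since $S\le n$, also $\log(4Qn/\delta)\le C\ell$. By Lemma B.2, with probability at least $1-\delta$, all errors are at most

$$C(d^2\ell S)^{1/4}\sqrt{\ell/n}=C\Big(\frac{d^2\ell^3}S\Big)^{1/4}\sqrt{\frac Sn}.$$

The constant $C$ does not depend on $C_0$, so (7) holds when $C_0$ is large enough. ∎

### B.4 Proof of Proposition 3

Fix $i,j$ and suppress these indices. Put $e=\gamma(\Gamma(h)-\widetilde\Gamma)$. By (7) and the definition of $\gamma$, we have $|e|\le\frac12\sqrt\kappa\le\frac12$.

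For $u,v>0$ and $y=v(1+e)/u$, direct expansion gives

$$(u-v)e-\mathrm{kl}(u,v)=u\big(e-\log(1+e)\big)+u(1+\log y-y)\le ue^2\le u\kappa.$$

We also have the identity

$$(u-v)\log(v/W)=\mathrm{kl}(u,W)-\mathrm{kl}(u,v)-\mathrm{kl}(v,W).$$

Combining the two and dropping $\mathrm{kl}(v,W)\ge0$ gives

$$(u-v)\big(\gamma\widetilde\Gamma-\log(v/W)\big)\ge u\big(\gamma\Gamma(h)-\kappa\big)-\mathrm{kl}(u,W)-\gamma v\,\Gamma(h).$$

Sum over $j$ and average over $\pi$. By (4), $\langle\gamma v^i,\Gamma(h^i)\rangle\le1/S$. So (6) yields, for every $u\in(0,U]^J$,

$$\sum_j\Big[u_j\big(\gamma_j\Gamma_j(\bar h^t)-\kappa_j\big)-\mathrm{kl}(u_j,W_j)\Big]\le\frac2S.$$

Let $u_j^*=W_j\exp(\gamma_j\Gamma_j(\bar h^t)-\kappa_j)$ and choose $u_j=\min\{U,u_j^*\}$. The $j$-th summand equals $u_j\log(u_j^*/u_j)+u_j-W_j$, which is at least $u_j-W_j$. ∎

### B.5 Proof of Theorem 4

Let $\mathcal F_t$ be generated by the first three samples, all Gaussian noise, and batches $1,\dots,t-1$. Let $W^t$ be the weights at the start of epoch $t$, and put $\Phi_t=\sum_jW_j^t$. The weights $W^t$, the hints of epoch $t$ and $\bar h^t$ are $\mathcal F_t$-measurable. Batch $t$ is independent of $\mathcal F_t$.

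**Fresh batches.** The batch size $n'$ is at least $n/(2S)$, so $\gamma_j/n'\le1/8$. If $|g|\le1$, $\mathbb P(g\ne0)\le s$ and $|\theta|\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb Ee^{\theta(g-\mathbb Eg)}\le e^{\theta^2s}$. Hence

$$\mathbb E\big[e^{\pm\gamma_j(\widehat\Gamma^t_j-\Gamma_j(\bar h^t))}\mid\mathcal F_t\big]\le e^{\gamma_j^2s_j/n'}\le e^{\kappa_j}.\tag{11}$$

In particular,

$$\mathbb E[W_j^{t+1}\mid\mathcal F_t]\le W_j^te^{\gamma_j\Gamma_j(\bar h^t)-\kappa_j}.$$

**The total weight stays bounded.** Let $t_*$ be the first $t\le S$ at which $b$ is inadmissible, (7) fails, or $\Phi_t>3/\delta$. Set $t_*=S+1$ if there is none. This is a stopping time.

For $t<t_*$, the bound in Proposition 3 is at most $3/\delta+2<U$. No term there is truncated, so $\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le\Phi_t+2/S$. Since $\Phi_1\le1$, it follows that $\mathbb E\Phi_{t_*}\le3$.

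By Markov's inequality, $\Phi_{t_*}\le3/\delta$ except with probability $\delta$. Intersect this event with those of Propositions 1 and 2. With probability at least $1-5\delta$, we get $t_*=S+1$ and

$$q_j\exp\Big(\gamma_j\sum_t\widehat\Gamma^t_j-2L_j\Big)=W_j^{S+1}\le\frac3\delta\qquad\forall j.$$

Thus $\gamma_j\sum_t\widehat\Gamma^t_j\le3L_j+\log3\le4L_j$.

**Population bounds.** Iterating (11) shows that $\exp(\gamma_j\sum_t(\Gamma_j(\bar h^t)-\widehat\Gamma_j^t))$ has mean at most $e^{L_j}$. Its exponent therefore exceeds $2L_j$ with probability at most $e^{-L_j}=q_j\delta$. After a union bound, with probability at least $1-6\delta$,

$$F_j(\widehat h)-b_j\le\frac{6L_j}{S\gamma_j}=96\varepsilon_j\qquad\forall j\in J.$$

Now use $b_0\le\mathcal R^*+9\varepsilon_0$ and $b_j=7\varepsilon_j$. We have $\varepsilon_j=r_g$ on $J_0$ and $\varepsilon_j/p_k\le r_k$ on $J_k$. A discarded constraint satisfies $F_j/p_k\le1\le r_k$. The disparity bounds follow from Appendix A.

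**Communication.** Algorithm 1 takes $O(I)$ rounds. Each epoch takes $O(I)$ rounds with $O(d)$ scalars per message, including the broadcast of $\pi$. The total is $O(SI)=O(d^3\ell^4)$. ∎

### B.6 Proof of Corollary 5

(a) Every classifier feasible for (1) is feasible for the surrogate problem at the enlarged levels. The true and surrogate risks differ by at most $\mathbb E\|\widehat\eta-\eta\|_\infty$ for every $h$. Apply Theorem 4 to the surrogate problem and convert its conclusions back.

(b) On a fifth sample, estimate $\mathbb P(A=a)$ by its empirical frequency. Estimate $\mathbb P(A=a\mid K=k)$ by the empirical frequency of $(a,k)$ divided by $p_k$. Project all estimates onto $[\omega,1]$.

Here $d=2m|\mathcal A|$. By (8) and a union bound, with probability at least $1-\delta$, the errors are at most $3r_g$ and $3r_k$, respectively. The local bound is automatic when $r_k>1$. Replacing a group frequency $p$ by $\widehat p$ changes its disparity by at most $|p-\widehat p|/\widehat p$. Part (a) now applies with $B=1/\omega$, $e^g=3r_g/\omega$ and $e^k=3r_k/\omega$. ∎

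### B.7 Proof of Theorem 6

Use labels $\{0,1\}$ and identify $h$ with its probability of predicting $1$.

**The family for (a).** Let $Y=X\in\{0,1\}$, with

$$\mathbb P(X=1\mid A=0,K=k)=\tfrac12,\qquad\mathbb P(X=1\mid A=1,K=k)=\tfrac12+\theta_k,\qquad\theta_k\in\{0,\theta\}.$$

Let $\alpha$ be whichever of $\alpha_g,\alpha_l$ is being bounded. We may assume $0<\alpha\le1/320$, and we set $\theta=10\alpha\le1/32$. Call an output *successful* if it meets all three guarantees.

Predicting $X$, except for rejecting mass $\theta_k$ of the positives in group $1$, is exactly fair. Thus $\mathcal R^*\le1/64$, and success implies $\mathcal R(h)\le1/32$.

Put $\nu_k=h(1,1,k)-h(0,1,k)\le1$. The errors in group $1$ give $\mathcal R(h)\ge\frac1{8N}\sum_k(1-\nu_k)$. Every successful output therefore satisfies

$$\frac1N\sum_k\nu_k\ge\frac34,\qquad\#\{k:\nu_k\ge\tfrac12\}\ge\frac N2.\tag{12}$$

For fixed $h$, changing $\theta_k$ from $0$ to $\theta$ shifts the signed local disparity by $\theta\nu_k/2$. The signed global disparity is the average of the local ones.

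Put $t=n\theta^2/N$. The divergence between $\mathrm{Ber}(\frac12)$ and $\mathrm{Ber}(\frac12+\theta)$ is at most $4\theta^2$ in either direction. Each changed coordinate therefore contributes at most $2t$ to the divergence between sample laws. By data processing, if an event has probability at least $1/4$ under $P$ and at most $\delta$ under $P'$, then

$$\mathrm{KL}(P\|P')\ge\tfrac14\log\tfrac1\delta-\log2\ge\tfrac18\log\tfrac1\delta.\tag{13}$$

**Global disparity.** Compare $\theta_k\equiv0$ with $\theta_k\equiv\theta$. By (12), the global disparity of an output successful in the first case shifts by at least $3\theta/8>2\alpha_g$. That output fails in the second case. Hence (13) gives $16n\theta^2\ge\log(1/\delta)$.

**Local disparity, dependence on $\delta$.** Under $\theta_k\equiv0$, (12) shows that for some $k$ the event "success and $\nu_k\ge1/2$" has probability at least $1/4$. Changing only this $\theta_k$ shifts the local disparity of such an output by at least $\theta/4>2\alpha_l$. Thus (13) gives

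$$16t\ge\log(1/\delta)>5.\tag{14}$$

**Local disparity, dependence on $N$.** Draw the $\theta_k$ independently and uniformly from $\{0,\theta\}$. The likelihood factorizes over clients, so they remain independent given the data and the learner's randomness.

Let $\rho_k$ be the log-likelihood ratio of the true value of $\theta_k$ against the other value. Its mean is at most $2t$. Its negative part has mean at most $1/e$, since $x\log(1/x)\le1/e$. Hence $\mathbb E|\rho_k|\le\mu:=2t+1$.

By two applications of Markov's inequality, with probability at least $3/4$, at most $N/4$ clients have $|\rho_k|>16\mu$. For every other client, both values of $\theta_k$ have posterior probability at least $e^{-16\mu}/2$.

On this event, an output satisfying (12) has $\nu_k\ge1/2$ for at least $N/4$ of those other clients. At each of them, at most one value of $\theta_k$ is compatible with success. Consequently

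$$\frac34\le\mathbb P(\text{success})\le\frac14+\exp\big(-Ne^{-16\mu}/8\big).$$

This gives $\log N\le16\mu+2=32t+18\le96t$, using (14). Adding (14) gives $\log(N/\delta)\le112t$, which proves (a).

**Part (b).** Let $P_0$ be uniform on $\{\pm1\}^d$, and let $P_j$ have density $1+\theta z_j$ with respect to $P_0$. Take $f_0(z,y)=1-y$ and $f_j(z,y)=yz_j$. The classifier $h\equiv0$ is always feasible, and $\mathcal R^*=0$ under $P_0$.

Assume $0<\alpha\le1/4$ and set $\theta=4\alpha$. If $\mathbb E_0(1-h)\le\alpha$, then under $P_j$,

$$F_j(h)\ge\theta-2\mathbb E_0(1-h)\ge2\alpha.$$

Thus an output successful under $P_0$ fails under every $P_j$. The total variation distance between $P_0^n$ and $d^{-1}\sum_jP_j^n$ is therefore at least $1/2$. The $\chi^2$-divergence of the mixture from $P_0^n$ is then at least $1$, and it equals $((1+\theta^2)^n-1)/d$. Hence $n\theta^2\ge\log(1+d)$. ∎

## Appendix C. Limitations

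This work is theoretical and reports no experiments. The constants are large, and we do not claim that the exponents in the round bound are optimal. We count real scalars and assume exact centroids and exact solutions of the local convex programs.

The results concern post-processing and do not cover in-processing over a restricted model class. Score estimation error adds to the risk. For criteria that condition on the label, it also adds to the disparities through Corollary 5(a). Finally, the risk rate is shown to be optimal only jointly with the violations, in the sense of Theorem 6(b).
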